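# A Parity Proof of the Rote–Vogel Bound for Decomposing Traffic Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $T$ be a nonnegative $n\times n$ matrix whose largest row or column sum is $t^*$, and let $Q\ge n$ be an integer. Rote and Vogel proved that $T$ can be covered by at most $Q$ weighted permutation matrices of total weight at most $t^*(Q-n/2)/(Q-n+1/2)$. We give a short proof, which consists in rounding the matrix and pairing off its odd entries. It needs neither a search for the scaling factor nor a maximum flow argument. The time bound improves from $O(n^3+Qn\log n)$ to $O(Qn\log n)$.

**Key Words:** Matrix decomposition problem, TDMA, permutation matrices, Euler partition, edge coloring.

## 1 Introduction

### 1.1 Background and Description of the Problem

A satellite in a time-division multiple access (TDMA) system connects $n$ senders to $n$ receivers, one permutation at a time. Sender $i$ must be connected to receiver $j$ for a time of at least $t_{ij}$. A good schedule is short and uses few permutations. This leads to the following problem.

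> For a nonnegative real $n\times n$ matrix $T=(t_{ij})$ and an integer $Q\ge n$, find $q\le Q$ permutation matrices $P^1,\dots,P^q$ and weights $l_1,\dots,l_q\ge0$ with
> $$T\le \sum_{k=1}^q l_kP^k\quad\text{(entry by entry)},$$
> so that the *duration* $d=l_1+\dots+l_q$ is small.

Such a sum is called a *decomposition* of $T$. A *line* is a row or a column, and $t^*$ denotes the largest line sum of $T$. Every decomposition has $d\ge t^*$, and the question is how close to $t^*$ one can get for a given $Q$.

### 1.2 Related Results

Inukai (1979) and Burkard (1985) reach $d=t^*$ with at most $n^2-2n+2$ matrices. For arbitrary $Q\ge n$, Rote and Vogel (1993) gave two guarantees. Their theorem 1 achieves $d\le t^*Q/(Q-n+1)$ in $O(Qn\log n)$ time. Their main result, theorem 4, sharpens this to

$$d\le \frac{Q-n/2}{Q-n+1/2}\cdot t^* \tag{1}$$

at a cost of $O(n^3+Qn\log n)$ time. They search for a unit $F$, round to multiples of $F$, and use the max-flow min-cut theorem to show that enough permutations can be given weight $2F$ instead of $F$. We know of no other proof of (1).

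The problem reappeared in optical switching. Towles and Dally (2003) obtain the factor 2 with $2n$ matrices. They fix the unit in advance, round down, and cover the remainders by a multiple of the all-ones matrix. Wu, Yeung, Hamdi, and Li (2009) extend this approach to other numbers of matrices. Bentert, Avin, and Schmid (2026) show, in the language of direct throughput, that the best guarantee for $2n-1$ permutations of *equal* weight is $(2n-1)/n$. This is the weaker of the two factors of Rote and Vogel at $Q=2n-1$.

Our tool is the classical halving of a bipartite graph with even degrees along closed walks, known as an Euler partition. It underlies the edge coloring algorithms of Gabow (1976) and Alon (2003). Doerr, Friedrich, Klein, and Osbild (2006) use it for rounding matrices, by pairing entries within rows and columns as we do below.

### 1.3 Results and Overview of the Present Paper

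In section 2 we prove (1) for every nonnegative real matrix and every integer $Q\ge n$, with running time $O(Qn\log n)$. This contains both theorem 1 and theorem 4 of Rote and Vogel.

The plan of using the two weights $F$ and $2F$ is theirs, and our two lemmas are classical. Our contribution is the observation that an Euler partition, through identity (2) below, separates the permutations of weight $2F$ from those of weight $F$ directly. The only result quoted in the proof of (1) is Hall's marriage theorem. For the running time we also quote standard algorithms for bipartite matching and edge coloring. Section 3 contains concluding remarks.

Arithmetic operations, including rounding, have unit cost, and a permutation is stored as a list of $n$ indices. We leave aside the trivial cases $n=1$ and $T=0$.

## 2 The Algorithm

We call an $n\times n$ matrix *$r$-regular* if its entries are nonnegative integers and all its line sums equal $r$. Let $J$ be the all-ones matrix.

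*Input:* The matrix $T$ and an integer $Q\ge n$.

(a) Set $g:=Q-n$ and $F:=t^*/(2g+1)$.

(b) Set $v_{ij}:=\max\{\lceil t_{ij}/F\rceil-1,\,0\}$. Increase entries of $V=(v_{ij})$ until it is $2g$-regular.

(c) Find a matrix $S$ with all line sums zero, which has entries $\pm1$ where $V$ is odd and $0$ where $V$ is even.

(d) Write $(V-S)/2$ as a sum of $g$ permutation matrices and give each the weight $2F$. Write $J+S$ as a sum of $n$ permutation matrices and give each the weight $F$.

We first supply the lemmas for steps (c) and (d).

### 2.1 Step (c): Pairing the Odd Entries

**Lemma 1:** Let $V$ be an integer $n\times n$ matrix with even line sums. There is a matrix $S$ with all line sums zero such that $s_{ij}=\pm1$ if $v_{ij}$ is odd and $s_{ij}=0$ otherwise. It can be found in $O(n^2)$ time.

*Proof:* Every line contains an even number of odd entries. Group them into pairs, separately in each line. Every odd entry now has one partner in its row and one in its column, so joining partners produces disjoint cycles. These cycles have even length, because row steps and column steps alternate. Write $+1$ and $-1$ alternately along each cycle, and $0$ elsewhere. Partners receive opposite signs, and hence every line sums to zero. The construction scans each line and each cycle once. ∎

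### 2.2 Step (d): Regular Matrices

The second lemma is the theorem of Kőnig (1916). We include the usual proof.

**Lemma 2:** An $r$-regular matrix $M$ is a sum of $r$ permutation matrices. They can be found in $O(n^2+rn\log n)$ time.

*Proof:* For $r=0$ the sum is empty, so let $r\ge1$. Any $h$ rows have total sum $hr$, to which each column contributes at most $r$. Their positive entries therefore meet at least $h$ columns. By the marriage theorem of Hall (1935), this condition gives $n$ positive entries with no two in a line, that is, a permutation matrix $P\le M$. Apply induction to the $(r-1)$-regular matrix $M-P$.

For the time bound, we use the fact that a bipartite multigraph with $m$ edges and maximum degree $r$ can be properly edge colored with $r$ colors in $O(m\log m)$ time (Cole and Hopcroft (1982); see Alon (2003) for a two-page proof). Join row $i$ to column $j$ by $M_{ij}$ edges, so that $m=rn$. The color classes are the desired permutations, and $\log m=O(\log n)$ if $r\le n^4$.

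If $r>n^4$, follow the induction instead, but subtract each $P$ as often as possible. Every round creates a new zero, so there are at most $n^2$ rounds. Each finds a perfect matching by augmenting paths in $O(n^3)$ time, and $n^5<rn$. ∎

### 2.3 The Performance Guarantee

**Theorem 1:** For every nonnegative real $n\times n$ matrix $T$ and every integer $Q\ge n$, there is a decomposition of $T$ into at most $Q$ permutation matrices with duration at most $t^*(Q-n/2)/(Q-n+1/2)$. It can be found in $O(Qn\log n)$ time.

*Proof:* After dividing $T$ by $F$, we may assume that $F=1$ and $t^*=2g+1$. The rounding in step (b) gives $T\le V+J$, and it gives $v_{ij}<t_{ij}$ unless both numbers are zero. Thus every line sum of $V$ is an integer smaller than $2g+1$, and so it is at most $2g$.

If some row has sum below $2g$, then so does some column, and conversely, because the row sums and the column sums have the same total. Increase the entry where these two lines cross until one of them has sum $2g$. After at most $2n$ such steps $V$ is $2g$-regular, and $T\le V+J$ still holds.

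With the matrix $S$ of lemma 1 we have

$$T\;\le\;V+J\;=\;2\cdot\frac{V-S}{2}\;+\;(J+S). \tag{2}$$

Subtracting $S$ changes only the odd entries of $V$, each by $\pm1$. Hence the entries of $V-S$ are even and nonnegative. The entries of $J+S$ are $0$, $1$, or $2$. Since $S$ has zero line sums, $(V-S)/2$ is $g$-regular and $J+S$ is $n$-regular.

By lemma 2, the right side of (2) is a sum of $g$ permutation matrices of weight 2 and $n$ permutation matrices of weight 1. Their number is $g+n=Q$, and

$$\frac d{t^*}=\frac{2g+n}{2g+1}=\frac{Q-n/2}{Q-n+1/2}.$$

Steps (a)–(c) take $O(n^2)$ time, and step (d) takes $O(n^2+(g+n)n\log n)$ time. Since $Q\ge n$, the total is $O(Qn\log n)$. ∎

*Example:* Let $n=3$ and $Q=6$. The following matrix has $t^*=70$, so $g=3$ and $F=10$. In step (b), only $v_{33}$ has to be increased, from 2 to 3. The six odd entries of $V$ then form a single cycle.

$$T=\begin{bmatrix}35&12&23\\0&54&16\\32&4&21\end{bmatrix},\qquad
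V=\begin{bmatrix}3&1&2\\0&5&1\\3&0&3\end{bmatrix},\qquad
S=\begin{bmatrix}1&-1&0\\0&1&-1\\-1&0&1\end{bmatrix}.$$

In the original units, (2) reads

$$T\le 20\begin{bmatrix}1&1&1\\0&2&1\\2&0&1\end{bmatrix}+10\begin{bmatrix}2&0&1\\1&2&0\\0&1&2\end{bmatrix}.$$

Each matrix on the right is a sum of three permutation matrices, and $d=90=\frac97t^*$. ●

### 2.4 Comparison of the Two Proofs

Both proofs fill up an integer matrix to equal line sums, and both end with two applications of Kőnig's theorem. The other parts of the proof of Rote and Vogel are no longer needed.

- They define $F$ as the smallest unit for which the rounded line sums are at most $2Q-n$. This requires an analysis of the jump at that value (their lemma 2) and a selection algorithm to find it (their lemma 3). Here $F$ is given by a formula.
- They obtain the permutations of weight $2F$ from a flow network, by estimating the capacity of every cut and applying the max-flow min-cut theorem (their lemma 4). Here the sum of these permutations is written down as $(V-S)/2$. Dropping the flow computation removes the term $n^3$ from the running time.

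## 3 Conclusion

Identity (2) explains the gain over equal weights. The matrix $J$ has to be scheduled anyway, to cover the loss from rounding down. It can also absorb the errors $\pm1$ from halving $V$ at no extra cost, because these errors cancel in every line.

The same identity yields lemma 4 of Rote and Vogel. Let $U$ be a positive integer matrix with largest line sum $u^*$, and fill up $U-J$ to a $(u^*-n)$-regular matrix. If $u^*-n$ is odd, remove one permutation matrix and give it weight 1. Applying the identity in (2) to the remaining matrix $V$ gives a decomposition of $U$ with $\lceil(u^*+n)/2\rceil$ matrices in all and duration $u^*$.

Our result concerns the worst-case guarantee. As stated, the algorithm always attains (1) with equality, and the heuristics of Rote and Vogel can produce shorter schedules on individual matrices.

## References

Alon N (2003) A simple algorithm for edge-coloring bipartite multigraphs. *Information Processing Letters* 85:301–302

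Bentert M, Avin C, Schmid S (2026) A separation between optimal demand-oblivious and demand-aware network throughput. arXiv:2605.04699

Burkard RE (1985) Time-slot assignment for TDMA-systems. *Computing* 35:99–112

Cole R, Hopcroft J (1982) On edge coloring bipartite graphs. *SIAM J. Computing* 11:540–546

Doerr B, Friedrich T, Klein C, Osbild R (2006) Unbiased matrix rounding. *Algorithm Theory – SWAT 2006*, Lecture Notes in Computer Science, vol. 4059, Springer-Verlag, pp. 102–112

Gabow HN (1976) Using Euler partitions to edge color bipartite multigraphs. *Int. J. Computer and Information Sciences* 5:345–355

Hall P (1935) On representatives of subsets. *J. London Math. Soc.* 10:26–30

Inukai T (1979) An efficient SS/TDMA time slot assignment algorithm. *IEEE Trans. Comm.* COM-27:1449–1455

Kőnig D (1916) Über Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre. *Math. Ann.* 77:453–465

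Rote G, Vogel A (1993) A heuristic for decomposing traffic matrices in TDMA satellite communication. *ZOR – Methods and Models of Operations Research* 38:281–307

Towles B, Dally WJ (2003) Guaranteed scheduling for switches with configuration overhead. *IEEE/ACM Trans. Networking* 11:835–847

Wu B, Yeung KL, Hamdi M, Li X (2009) Minimizing internal speedup for performance guaranteed switches with optical fabrics. *IEEE/ACM Trans. Networking* 17:632–645
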